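# One Hidden Layer Can Destroy Linear Convergence to Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the unconstrained feature model, an error bound yields local linear convergence of gradient descent to neural collapse (NC) at all but one level of regularization. We show that this does not extend to networks with one hidden layer, weight decay and an unpenalized output bias, under either the mean squared error or the cross-entropy loss.

For the ELU activation and any number $K$ of classes, we construct data on which every global minimizer is an exact NC solution, yet the error bound fails at every width $d\ge K$ and every weight decay that leaves the solution nontrivial. For two classes, the failure persists on an open set of uncentered data, where the sharp replacement is a Hölder bound with exponent $1/2$. On such data, gradient descent with a small constant step from Gaussian initialization has optimality gap $\Theta(k^{-3})$ after $k$ steps, with probability tending to one as the width grows.

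For GELU and SiLU networks of width $d\ge3$ without hidden biases, on almost every sufficiently large two-class data set that is symmetric under $x\mapsto-x$, the Hölder exponent is at most $1/(2d-3)$ at every such weight decay.

## 1. Introduction

Classifiers that are trained for a long time tend to develop a rigid last layer. Papyan, Han and Donoho [14] named this pattern *neural collapse* (NC) and described it by three properties: (i) *Variability Collapse:* all samples of a class have the same feature; (ii) *Simplex ETF:* the centered class means form a regular simplex; (iii) *Self-Duality:* the classifiers are proportional to the centered class means. Much of the theory replaces the network by a simpler model. We ask whether the convergence rate of that model survives when a hidden layer is put back.

**NC with unconstrained features and with a hidden layer.** Consider $K$ classes with $n$ samples each, and let $N=nK$. The unconstrained feature model (UFM) [13] treats the features $h_i\in\mathbb R^d$ as free variables:

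$$\min_{W,H,b}\ \frac1N\sum_{i=1}^N\mathcal L(W^Th_i+b,\mathbf y_i)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2.\tag{1}$$

Here $\mathbf y_i$ is a one-hot label, and $\mathcal L$ is the mean squared error (MSE) loss $\frac12|o-\mathbf y|^2$ or the cross-entropy (CE) loss. In the network behind (1), the features are computed from inputs $x_i\in\mathbb R^D$ and the penalty falls on the weights:

$$\min_\Theta\ F(\Theta):=\frac1N\sum_{i=1}^N\mathcal L\Big(\sum_{j=1}^d w_j\,\sigma(u_j^Tx_i+\beta_j)+b,\ \mathbf y_i\Big)+\frac\lambda2\sum_{j=1}^d|\xi_j|^2.\tag{2}$$

We call $\xi_j=(w_j,u_j,\beta_j)\in\mathbb R^K\times\mathbb R^D\times\mathbb R$ a *neuron* and write $\Theta=(\xi_1,\dots,\xi_d,b)$. As in (1), the output bias is not penalized.

**Error bounds and convergence rates.** Let $\mathcal X$ be the set of global minimizers. An *error bound with exponent $\theta$* holds if there are $\delta,\kappa>0$ such that

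$$\operatorname{dist}(\Theta,\mathcal X)\le\kappa|\nabla F(\Theta)|^\theta\quad\text{whenever }\operatorname{dist}(\Theta,\mathcal X)\le\delta.\tag{3}$$

The case $\theta=1$ is the usual error bound. It gives local linear convergence for a standard class of methods, all of which satisfy the sufficient decrease condition

$$F(\Theta^{k+1})\le F(\Theta^k)-\kappa_1|\Theta^{k+1}-\Theta^k|^2.\tag{4}$$

**Fact 1** (Wang, Liu, Yaras, Balzano and Qu [17]). *Unless $\lambda_W\lambda_H$ equals one critical value, Problem (1) satisfies (3) with $\theta=1$ for the MSE loss. The same holds for the CE loss without bias when $K=2\le d$.*

Those authors also observed linear convergence for a shallow network with suitably tuned regularization. Later positive results concern linear networks. Chen, Jiang and Wang [3] prove the error bound for regularized deep linear networks, under a width condition, outside an explicit finite set of regularization levels. See also [16, 19]. NC in nonlinear networks is studied in [8, 9].

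The lower bounds closest to ours concern *unregularized* losses. Xu and Du [18] obtain a cubic rate for an over-parameterized ReLU student that learns one neuron. Josz and Ouyang [10] and Elhishi, Roux and d'Aspremont [7] compute degenerate exponents for matrix factorization. Regularization restores local linear convergence under a nondegeneracy condition [4]. These results leave open whether, for a fixed network and data set, weight decay removes the degeneracy at all but a few values of $\lambda$.

**Contributions of this work.** We show that it need not. For ELU networks we give examples with exact NC for every $K$. For $K=2$ we determine the sharp error bound and the exact rate from random initialization, on an open set of data. For GELU and SiLU networks on symmetric data, we show that no exponent works for all widths.

Our proofs borrow four ideas: the dual certificate of a two-layer network [2, 4], the Gram-matrix description of linear training (see [19]), the linear behavior of rectifier networks on symmetric data [12], and a dimension count in the style of [15].

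## 2. Main Results

We write $|\cdot|$ for the Euclidean norm, $F^*$ for the optimal value, and $\Delta(\Theta)=F(\Theta)-F^*$. Let $P=I_K-\mathbf 1\mathbf 1^T/K$, and let $W\in\mathbb R^{d\times K}$ have rows $w_j^T$. Gradient descent (GD) means $\Theta^{k+1}=\Theta^k-\eta\nabla F(\Theta^k)$.

All results hold for both losses. Under the CE loss, $\mathbf 1^Tb$ affects nothing and is unchanged by GD, so we fix it at zero. All proofs are in the Appendix.

We say that $F$ is *flat of order $p$* if, for some $C$, there are points $\Theta\notin\mathcal X$ arbitrarily close to $\mathcal X$ with $\Delta(\Theta)\le C\operatorname{dist}(\Theta,\mathcal X)^p$.

**Lemma 1.** *Suppose that $F$ is flat of order $p>2$. Then (3) fails for every $\theta>1/(p-1)$. Started from such a point at distance $\epsilon$ from $\mathcal X$, any sequence satisfying (4) needs at least $\kappa_1\epsilon^{2-p}/(4C)$ steps to halve that distance.*

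### 2.1. ELU Networks with Any Number of Classes

The ELU activation [5] is $\sigma(z)=z$ for $z\ge0$ and $\sigma(z)=e^z-1$ for $z<0$. It makes $F$ continuously differentiable with a locally Lipschitz gradient.

Let $m_l$ be the $l$-th column of $P$. Take the $i$-th sample of class $l$ to be

$$x_{l,i}=(m_l+\mu,\ \chi_{l,i})\in\mathbb R^K\times\mathbb R^{D-K}.\tag{5}$$

The offset satisfies $\mu\perp\mathbf 1$ and $|\mu|\ge\sqrt{K-1}$. The noise satisfies $\sum_i\chi_{l,i}=0$ for each $l$, and $\Sigma:=\frac1n\sum_{l,i}\chi_{l,i}\chi_{l,i}^T\prec I$.

**Proposition 2.** *For the data (5), let $d\ge K-1\ge1$ and $0<\lambda<1/K$. Put $\gamma=1-K\lambda$ for the MSE loss and $\gamma=\log(1/\lambda-K+1)$ for the CE loss. At every global minimizer, $W^TW=\gamma P$ and every sample of class $l$ has the feature $W(m_l+\mu)$. Hence every global minimizer has all three NC properties exactly.*

These are the same scales $\gamma$ as in the UFM with $\sqrt{n\lambda_W\lambda_H}=\lambda$, and they vanish at the same threshold. The local geometry, however, is different.

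**Theorem 3.** *For the data (5), every $K\ge2$, every $d\ge K$ and every $\lambda\in(0,1/K)$, the function $F$ is flat of order $3$. In particular, (3) fails for every $\theta>1/2$.*

### 2.2. ELU Networks with Two Classes

Let $K=2$, let $\mu_1,\mu_2$ be the class means, and let $y_i=1$ on class 1 and $y_i=-1$ on class 2. Put $e=(1,-1)/\sqrt2$. Define $\ell(f)=\frac12(f-1/\sqrt2)^2$ for the MSE loss and $\ell(f)=\log(1+\exp(-\sqrt2f))$ for the CE loss. Let $(v^*,v_0^*)$ solve the convex problem

$$\min_{v,v_0}\ \frac1N\sum_i\ell\big(y_i(v^Tx_i+v_0)\big)+\lambda|v|,\tag{6}$$

and put $\rho_i=-y_i\ell'\big(y_i(v^{*T}x_i+v_0^*)\big)/N$. We have $v^*\ne0$ whenever $\lambda<\lambda_{\max}:=|\mu_1-\mu_2|/(2\sqrt2)$, and we then write $\nu=v^*/|v^*|$.

**Assumption A.** *We have $0<\lambda<\lambda_{\max}$, and:*

*(A1) Every difference $x_i-x_{i'}$, with $i$ in class 1 and $i'$ in class 2, has positive inner product with every such difference and with every sample.*

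*(A2) $y_i\rho_i>0$ for all $i$.*

Condition (A1) is open, and it forces the data to be uncentered. Condition (A2) is automatic for the CE loss. For the MSE loss it is open for each fixed $\lambda$.

We call the data *aligned* if all within-class deviations are orthogonal to $\mu_1-\mu_2$. Aligned data satisfy (A2) for every $\lambda\in(0,\lambda_{\max})$.

**Proposition 4.** *Under Assumption A, there is a vector $b^*$ such that*

$$\mathcal X=\Big\{\xi_j=t_j(e,\nu,0),\ \ t_j\ge0,\ \ \sum_jt_j^2=|v^*|,\ \ b=b^*\Big\}.$$

*Every minimizer has the simplex and self-duality properties. For aligned data, every minimizer also has exact variability collapse.*

**Theorem 5.** *Under Assumption A and for every $d\ge2$, the bound (3) holds with $\theta=1/2$ and fails for every $\theta>1/2$.*

Failure of an error bound does not by itself slow down a typical trajectory. The next theorem shows that here it does.

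**Theorem 6.** *Suppose that Assumption A holds, and fix $\alpha>0$. There is $\eta_0>0$, independent of $d$, with the following property for each $\eta\in(0,\eta_0]$. Call an initial point slow if GD converges from it to a global minimizer and, for some $c,C>0$ and all large $k$,*

$$ck^{-3}\le\Delta(\Theta^k)\le Ck^{-3},\qquad ck^{-1}\le\operatorname{dist}(\Theta^k,\mathcal X)\le Ck^{-1}.\tag{7}$$

*(i) For every $d\ge2$, the slow points contain a nonempty open set.*

*(ii) If $b^0=0$ and all entries of all neurons are independent $\mathcal N(0,\alpha^2/d)$ variables, then $\Theta^0$ is slow with probability tending to one as $d\to\infty$.*

The constants in (7) may depend on $d$, $\eta$ and the initial point. For aligned data, the limit is an exact NC solution. Thus GD finds NC with high probability, but it needs order $1/\epsilon$ steps to come within a small distance $\epsilon$, whatever $\lambda\in(0,\lambda_{\max})$ is used.

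### 2.3. GELU and SiLU Networks

The ELU is not twice differentiable at zero. Analytic activations can behave worse. Let $\sigma(z)=z\Pr(\mathcal N(0,1)\le z)$ (GELU) or $\sigma(z)=z/(1+\exp(-z))$ (SiLU), and remove the hidden biases $\beta_j$ from (2).

Let class 1 consist of $x_1,\dots,x_n$, with mean $\bar x$, and class 2 of $-x_1,\dots,-x_n$. Call $\mathbf t\in\mathbb R^d$ *symmetric* if $-\mathbf t$ is a permutation of $\mathbf t$.

**Proposition 7.** *Let $d\ge2$ and $n>D+d$. For almost every $(x_1,\dots,x_n)$ and every $\lambda\in(0,|\bar x|/(2\sqrt2))$, there are a unit vector $\nu$, a number $V>0$ and a vector $b^*$ such that*

$$\mathcal X=\{\xi_j=t_j(e,\nu),\ \ \mathbf t\text{ symmetric},\ \ |\mathbf t|^2=V,\ \ b=b^*\}.$$

**Theorem 8.** *In the setting of Proposition 7, let $d\ge3$, and let $q$ be the largest odd integer with $q\le d$.*

*(i) The function $F$ is flat of order $2q$. Hence (3) fails for every $\theta>1/(2q-1)$.*

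*(ii) Let $d$ be odd and $\bar F>F^*$. For every sufficiently small $\eta>0$ and almost every $\Theta^0$ with $F(\Theta^0)<\bar F$, GD satisfies $\sum_k\sqrt{\Delta(\Theta^k)}=\infty$.*

By Lemma 1, halving a distance $\epsilon$ can take order $\epsilon^{-(2q-2)}$ steps for every method satisfying (4). Part (ii) says that at odd width almost no initialization achieves a gap of $O(k^{-2-\varepsilon})$ for any $\varepsilon>0$. We do not claim exact variability collapse for this example.

## 3. An Explicit Instance

We report no experiments. The following instance can be checked by hand.

Let class 1 be $\{(2,\pm\frac14)\}$ and class 2 be $\{(1,\pm\frac14)\}$. These data are aligned and satisfy (A1). For both losses and every $\lambda<1/(2\sqrt2)$, we have $\nu=(1,0)$ and $\rho_i=y_i\lambda/2$.

Take a minimizer of the ELU network with a zero neuron, and replace that neuron by $t(e,\nu,0)$. By the identity (9) below, the objective increases by

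$$O(t^4)\quad\text{if }t>0,\qquad \tfrac32\lambda|t|^3+O(t^4)\quad\text{if }t<0.$$

There is no quadratic term, because the active neurons have tuned the residual to cancel the weight decay in this direction. With a linear activation, both signs of $t$ would be tangent to the solution set. The ELU removes the negative half of the solution set without adding curvature there, so a neuron that starts on that side decays at the rate $1/k$.

## 4. Conclusions

The error bound of [17] cannot be extended to Problem (2) by excluding finitely many regularization levels, even when the network has exact NC solutions. For two-class ELU networks under Assumption A, we found the sharp substitute and the exact rate from random initialization.

Our examples do not cover ReLU networks or the centered Gaussian inputs used in the experiments of [17]. We also leave open the typical rate for $K\ge3$, and whether the exponent in Theorem 8(i) is sharp.

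## Appendix

### A. Common Tools

**A formula for the gap.** Let $o=(o_i)$ be the network outputs, $\mathcal R(o)=\frac1N\sum_i\mathcal L(o_i,\mathbf y_i)$, and $r=-\nabla\mathcal R(o)$ the residual. For a neuron $\xi=(w,u,\beta)$, put $z_i=u^Tx_i+\beta$ and

$$\Phi_r(\xi)=\frac\lambda2|\xi|^2-\sum_i(w^Tr_i)\sigma(z_i).$$

Then

$$\nabla_{\xi_j}F=\nabla\Phi_r(\xi_j),\qquad\nabla_bF=-\sum_ir_i.\tag{8}$$

Let $o^*$ be any outputs whose residual satisfies $\sum_ir_i^*=0$. Put $\Phi_*=\Phi_{r^*}$ and $\mathcal D(o)=\mathcal R(o)-\mathcal R(o^*)+\langle r^*,o-o^*\rangle\ge0$. Expanding $\langle r^*,o\rangle$ over the neurons gives

$$F(\Theta)=\mathcal R(o^*)+\langle r^*,o^*\rangle+\mathcal D(o)+\sum_j\Phi_*(\xi_j).\tag{9}$$

In each example we show that $\Phi_*\ge0$ and that the last two terms can vanish together. Their sum is then $\Delta(\Theta)$.

Let $\Pi$ be the identity for the MSE loss, and the centering of each $o_i$ for the CE loss. Smoothness and convexity of $\mathcal R$ give

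$$|r-r^*|^2\le2\mathcal D(o)\le|o-o^*|^2,\qquad|\Pi(o-o^*)|^2\le C\mathcal D(o)\ \text{ on bounded sets}.\tag{10}$$

**Step sizes.** Each activation above, and also the identity, satisfies $|\sigma(z)|\le|z|$ and has a bounded Lipschitz derivative. On a sublevel set of $F$, the penalty bounds the neurons, and the loss then bounds $b$. On any ball, $\nabla F$ is bounded and Lipschitz. None of these bounds depends on $d$.

Hence, for each level $\bar F$, there is $\eta_0\le1/(2\lambda)$, independent of $d$, such that for $\eta\le\eta_0$ and $F(\Theta^0)\le\bar F$,

$$F(\Theta^{k+1})\le F(\Theta^k)-\tfrac\eta2|\nabla F(\Theta^k)|^2.\tag{11}$$

We use one convergence theorem [1, 11]: *a bounded GD sequence satisfying (11), for a $C^1$ function definable in an o-minimal structure, converges to a critical point.* The ELU and linear objectives are definable in the real exponential field [6].

**Proof of Lemma 1.** Let $\Theta$ be a point at distance $\epsilon$ with $\Delta(\Theta)\le C\epsilon^p$. A minimizer $\Theta'$ of $F+2C\epsilon^{p-1}|\cdot-\Theta|$ lies within $\epsilon/2$ of $\Theta$ and satisfies $|\nabla F(\Theta')|\le2C\epsilon^{p-1}$. Its distance to $\mathcal X$ lies in $[\epsilon/2,3\epsilon/2]$, which proves the first claim.

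By (4) and the Cauchy–Schwarz inequality, $|\Theta^k-\Theta^0|^2\le kC\epsilon^p/\kappa_1$. This proves the second claim. ∎

### B. Proofs of Proposition 2 and Theorem 3

Take $o^*_{l,i}=\gamma m_l+\mathbf 1/K$ for the MSE loss and $o^*_{l,i}=\gamma m_l$ for the CE loss. In both cases $r^*_{l,i}=\lambda m_l/n$.

Write $u=(u',u'')$ according to (5), and let $z^{(i)}=(u^Tx_{l,i}+\beta)_{l\le K}$. Then

$$\Phi_*(\xi)=\frac\lambda2|\xi|^2-\frac\lambda n\sum_{i=1}^nw^TP\sigma(z^{(i)}).$$

Since $|Pz|^2=\frac1K\sum_{l<l'}(z_l-z_{l'})^2$ and $\sigma$ is 1-Lipschitz, we have $|P\sigma(z)|\le|Pz|$. For nonconstant $z$, equality holds exactly when $z\ge0$. The noise has zero class means, so

$$\frac1n\sum_i|Pz^{(i)}|^2\le|Pu'|^2+u''^T\Sigma u''\le|u|^2.$$

Thus $\Phi_*\ge\frac\lambda2|\xi|^2-\lambda|w||u|\ge0$. Tracing the equality cases shows that $\Phi_*(\xi)=0$ exactly when

$$\beta=0,\qquad u''=0,\qquad w=u'\perp\mathbf 1,\qquad w^T(m_l+\mu)\ge0\ \text{ for all }l.$$

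If all neurons have this form, the features are $W(m_l+\mu)$ and the outputs are $W^TW(m_l+\mu)+b$. Comparing classes, $\mathcal D=0$ holds exactly when $W^TW=\gamma P$ and $b$ takes the matching value.

To see that such a network exists, choose an orthonormal basis $v_1,\dots,v_{K-1}$ of $\mathbf 1^\perp$ with $v_j^T\mu=|\mu|/\sqrt{K-1}\ge1$ for all $j$. Since $|m_l|<1$, we have $v_j^T(m_l+\mu)>0$. Take $w_j=u_j'=\sqrt\gamma\,v_j$ for $j<K$, and set all other neuron entries to zero. Proposition 2 now follows from (9).

If $d\ge K$, change the last neuron of this minimizer to $w=u'=-\tau v_1$. Since $\sigma(z)=z+O(z^2)$, this neuron has $\Phi_*=O(\tau^3)$. The outputs move by $O(\tau^2)$, so $\mathcal D=O(\tau^4)$.

On the other hand, $w^T(m_1+\mu)\le-c\tau$ for this neuron, whereas this quantity is nonnegative on $\mathcal X$. The distance to $\mathcal X$ is therefore at least $c'\tau$. This proves Theorem 3. ∎

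### C. Proofs for Two-Class ELU Networks

#### C.1. The Solution Set

At $v=0$, the optimal intercept in (6) is $0$ and $\sum_i\rho_ix_i=(\mu_1-\mu_2)/(2\sqrt2)$. Hence $v^*\ne0$ for $\lambda<\lambda_{\max}$, and the optimality conditions read

$$\sum_i\rho_i=0,\qquad\sum_i\rho_ix_i=\lambda\nu.$$

The fitted values are unique by strict convexity, and they depend continuously on the data by compactness. Therefore (A2) is an open condition.

For aligned data, take $v^*$ parallel to $\mu_1-\mu_2$ and put the decision boundary midway between the means. All margins then equal one number $f$, and the optimality conditions reduce to $-\ell'(f)=2\lambda/|\mu_1-\mu_2|$. This equation has a solution $f>0$. So (A2) holds, and $\nu^Tx_i$ is constant within each class.

Put $s_i=\nu^Tx_i$ and $\xi^*=(e,\nu,0)$. Let $b^*=v_0^*e$, plus $\mathbf 1/2$ for the MSE loss. The outputs $o_i^*=|v^*|s_ie+b^*$ have residuals $r_i^*=\rho_ie$.

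By (A2), there are weights $\pi_{ii'}>0$, for $i$ in class 1 and $i'$ in class 2, with marginals $|\rho_i|$ and $|\rho_{i'}|$. Then $\lambda\nu=\sum\pi_{ii'}(x_i-x_{i'})$. By (A1), it follows that $s_i>s_{i'}>0$, and therefore

$$\Gamma:=\sum_i\rho_is_i^2=\sum\pi_{ii'}(s_i^2-s_{i'}^2)>0.$$

Let $\bar\sigma_{ii'}\in(0,1]$ be the average of $\sigma'$ between $z_{i'}$ and $z_i$. Then

$$\Phi_*(\xi)=\frac\lambda2|\xi|^2-(e^Tw)\,u^T\bar p,\qquad\bar p=\sum\pi_{ii'}\bar\sigma_{ii'}(x_i-x_{i'}).$$

All inner products in the expansion of $|\bar p|^2$ are positive. Hence $|\bar p|\le\lambda$, with equality exactly when all $z_i\ge0$. It follows that $\Phi_*\ge0$, with zero set $\{t\xi^*:t\ge0\}$.

For neurons $t_j\xi^*$ on this ray, the features are $s_i\mathbf t$, the classifier is $W=\mathbf te^T$, and the outputs are $|\mathbf t|^2s_ie+b$. The $s_i$ are not all equal, so (9) gives Proposition 4. ∎

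#### C.2. Estimates for One Neuron

Write $\sigma(z)=z+\phi(z)$. With $z_-=\max(-z,0)$, we have $0\le\phi(z)\le z_-^2/2$ and $|\phi'(z)|\le z_-$, and $\phi'$ is Lipschitz. Define a symmetric matrix $S_r$ and a function $\Psi_r$ by

$$\tfrac12\xi^TS_r\xi=\sum_i(w^Tr_i)z_i,\qquad\Psi_r(\xi)=-\sum_i(w^Tr_i)\phi(z_i).$$

Then $\Phi_r(\xi)=\frac12\xi^T(\lambda I-S_r)\xi+\Psi_r(\xi)$. The matrix $A=\lambda I-S_{r^*}$ has kernel $\mathbb R\xi^*$, and its other eigenvalues are $\lambda$ and $2\lambda$.

Decompose $\xi=t\xi^*+\zeta$ with $\zeta\perp\xi^*$, and set

$$\delta(\xi)=|\zeta|+t_-,\qquad\omega(\xi)=|\zeta|^2+t_-^3,\qquad\mathcal C_\pm=\{\xi:\pm t>0,\ |\zeta|\le a|t|\}.$$

We fix $a\in(0,1/10]$ so small that all $z_i>0$ on $\mathcal C_+$. The constants in this subsection do not depend on $d$, and $r$ ranges over a bounded set.

We have $|\nabla\Psi_r(\xi)|\le C|r||\xi|^2$, and $\nabla\Psi_r$ is $C|r|R$-Lipschitz on the ball of radius $R$. Moreover, $\Psi_r$ vanishes near every point of $\mathcal C_+$, while $|\xi|\le C\delta(\xi)$ outside $\mathcal C_+$. Hence

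$$|\Psi_r(\xi)|\le C\delta(\xi)^3,\qquad|\nabla\Psi_r(\xi)|\le C\delta(\xi)^2.\tag{12}$$

On the negative ray, $\Psi_{r^*}(-\tau\xi^*)=\tau\sum_i\rho_i\phi(-\tau s_i)$ is analytic in $\tau\geq0$ with leading term $\Gamma\tau^3/2$. Therefore, for $t=-\tau\le0$ and $|\xi|\le1$,

$$\Big|\Psi_r(\xi)-\tfrac12\Gamma\tau^3\Big|+\Big|\langle\nabla\Psi_r(\xi),\xi\rangle-\tfrac32\Gamma\tau^3\Big|\le C\big(\tau^4+|\xi|^2|\zeta|+|r-r^*||\xi|^3\big).\tag{13}$$

For $r=r^*$, the right side is $o(\omega(\xi))$ as $\xi\to0$, because $\tau^2|\zeta|\le\tau^{1/2}\omega(\xi)$.

Near the zero set of $\Phi_*$, we use (12) when $t\ge0$ and (13) when $t<0$. Away from it, we use compactness. This gives

$$c\,\omega(\xi)\le\Phi_*(\xi)\le C\,\omega(\xi)\qquad\text{whenever }|\xi|^2\le2(F^*+1)/\lambda.\tag{14}$$

#### C.3. Proof of Theorem 5

Fix $d$ and let $\Delta=\Delta(\Theta)$ be small. By (9) and (14), replacing each $\xi_j$ by $(t_j)_+\xi^*$ moves $\Theta$ by $O(\Delta^{1/3})$. The new outputs minus $o_i^*$ equal

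$$\big(|\mathbf t_+|^2-|v^*|\big)s_ie+b-b^*,$$

and by (10) they are $O(\Delta^{1/3})$. Since the $s_i$ are not all equal, rescaling $\mathbf t_+$ and resetting $b$ gives a point $\bar\Theta\in\mathcal X$ with

$$|\Theta-\bar\Theta|\le C\Delta^{1/3},\qquad\bar\xi_j=0\ \text{ whenever }t_j\le0.\tag{15}$$

We now differentiate (9) in the direction $\Theta-\bar\Theta$. The derivative of the outputs is $o-o^*+O(|\Theta-\bar\Theta|^2)$. By convexity and (10), the term $\mathcal D$ contributes at least

$$\mathcal D-C\sqrt{\mathcal D}\,\Delta^{2/3}\ge\mathcal D/2-C'\Delta^{4/3}.$$

By (12), a neuron with $t\ge0$ contributes at least $\lambda|\zeta|^2-C|\zeta|^2\Delta^{1/3}$. By (13), a neuron with $t<0$ contributes at least $\lambda|\zeta|^2+\frac32\Gamma\tau^3-o(\omega(\xi))$. In both cases the contribution is at least $c\,\Phi_*(\xi)$, by (14).

Thus $\langle\nabla F(\Theta),\Theta-\bar\Theta\rangle\ge c\Delta$ for small $\Delta$. Together with (15), this yields

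$$|\nabla F(\Theta)|\ge c\Delta^{2/3}\ge c'\operatorname{dist}(\Theta,\mathcal X)^2.\tag{16}$$

For sharpness, take a minimizer with a zero neuron and replace that neuron by $-\tau\xi^*$. The distance to $\mathcal X$ is at least $\tau$, and $\Delta=O(\tau^3)$. Lemma 1 applies with $p=3$. ∎

#### C.4. Two Lemmas on Linear Dynamics

Let $\hat F$ be the objective (2) with the identity activation.

**Lemma 9.** *If a critical point of $\hat F$ has $S_r\preceq\lambda I$, then its value is at most $F^*$.*

*Proof.* By (8), $\sum_ir_i=0$ and $\lambda\xi_j=S_r\xi_j$. Hence $\frac\lambda2\sum_j|\xi_j|^2=\langle r,o\rangle$. Convexity gives

$$\hat F=\mathcal R(o)+\langle r,o\rangle\le\mathcal R(o^*)+\langle r,o^*\rangle.$$

Finally, $\langle r,o^*\rangle=\frac12|v^*|\,\xi^{*T}S_r\xi^*\le\lambda|v^*|=\langle r^*,o^*\rangle$. ∎

**Lemma 10.** *Let $B_k\to B$, where $B$ is symmetric positive definite with largest eigenvalue $b_1>1$, and let $Q$ project onto the corresponding eigenspace. There is $k_1$ such that a solution of $\xi^{k+1}=B_k\xi^k$ is unbounded if $\xi^k\ne0$ and $|(I-Q)\xi^k|\le|Q\xi^k|$ for some $k\ge k_1$.*

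*Proof.* Let $b_2<b_1$ be a nonnegative bound on the other eigenvalues. If the displayed inequality holds at time $k$, then

$$|Q\xi^{k+1}|\ge(b_1-o(1))|Q\xi^k|,\qquad|(I-Q)\xi^{k+1}|\le(b_2+o(1))|Q\xi^k|.$$

For large $k$ the inequality therefore persists, and $|Q\xi^k|$ grows geometrically. ∎

We apply Lemma 10 to $B_k=I-\eta(\lambda I-S_{r^k})$. Residuals are bounded on sublevel sets, so we may decrease $\eta_0$ until $B_k\succeq I/2$.

#### C.5. Proof of Theorem 6

**Claim.** *There is $\epsilon_0>0$, independent of $d$, such that any point with $\Delta\le\epsilon_0$, one neuron in $\mathcal C_+$ and another neuron in $\mathcal C_-$ is slow.*

*Step 1: both cones are invariant.* By (11), the bound $\Delta\le\epsilon_0$ persists. By (9), (10) and (14), we have $|r-r^*|\le C\epsilon_0^{1/2}$, and every neuron has $\delta(\xi)\le C\epsilon_0^{1/3}$. By (12),

$$\nabla\Phi_r(\xi)=A\xi+E,\qquad|E|\le C\big(|r-r^*|+\delta(\xi)\big)|\xi|\le C'\epsilon_0^{1/3}|\xi|.\tag{17}$$

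One GD step therefore gives

$$|\zeta^+|\le(1-\eta\lambda)|\zeta|+\eta|E|,\qquad|t^+-t|\le\eta|E|.\tag{18}$$

For small $\epsilon_0$, we have $|E|\le a\lambda|t|/4$ on $\mathcal C_\pm$. Then $t$ keeps its sign, and $|\zeta^+|\le a(1-3\eta\lambda/4)|t|\le a|t^+|$.

*Step 2: the limit is optimal.* The iterates converge to a critical point. Let $r$ be its residual.

The neuron in $\mathcal C_+$ obeys $\xi^{k+1}=B_k\xi^k$. For small $\epsilon_0$, the top eigenvalue of $S_r$ is simple and its eigenvector is nearly parallel to $\xi^*$. So $\mathcal C_+$ lies in the cone of Lemma 10. Since this neuron stays bounded, $S_r\preceq\lambda I$.

Now let $\xi$ be a nonzero neuron of the limit. It satisfies $A\xi=-E$, so (17) gives $|\zeta|\le C\epsilon_0^{1/3}|t|$. Thus $\xi\in\mathcal C_+\cup\mathcal C_-$. If $\xi\in\mathcal C_-$, then (13) gives

$$0=\langle\nabla\Phi_r(\xi),\xi\rangle\ge\langle\nabla\Psi_r(\xi),\xi\rangle\ge\big(\tfrac32\Gamma-C\epsilon_0^{1/3}\big)\tau^3>0,$$

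which is impossible.

Every neuron of the limit is therefore zero or lies in $\mathcal C_+$. At such a point, $F$ and $\hat F$ have the same value and the same gradient. By Lemma 9, the limit belongs to $\mathcal X$.

*Step 3: the rate.* Put $\Delta_k=\Delta(\Theta^k)$. By (11) and (16), $\Delta_{k+1}\le\Delta_k-c\Delta_k^{4/3}$ for large $k$. Hence $\Delta_k=O(k^{-3})$, and (15) gives the upper bound on the distance. In particular, $\sum_k\sqrt{\Delta_k}<\infty$.

Let $\tau_k=-t>0$ be the coordinate of the neuron in $\mathcal C_-$. By (10), (17) and (18),

$$\tau_{k+1}\ge\tau_k\big(1-C\tau_k-C\sqrt{\Delta_k}\big).$$

For large $k$, this implies

$$\frac1{\tau_{k+1}}\le\frac{1+2C\sqrt{\Delta_k}}{\tau_k}+2C.$$

Summability of $\sqrt{\Delta_k}$ gives $1/\tau_k=O(k)$. Since $\operatorname{dist}(\Theta^k,\mathcal X)\ge\tau_k$ and $\Delta_k\ge c\tau_k^3$, we obtain (7). This proves the claim.

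For part (i), take $\xi_1=\sqrt{|v^*|}\,\xi^*$, $\xi_2=-\tau\xi^*$ with $\tau$ small, all other neurons zero, and $b=b^*$. The hypotheses of the claim hold in a neighborhood of this point.

*Step 4: random initialization.* Run GD on $\hat F$ with $D+3$ neurons, collected as the columns of $\hat\Xi^k$, from $\hat\Xi^0=\alpha I$ and $\hat b^0=0$. Choose $\eta_0$ for a level that exceeds both this initial value and $F^*$ by one.

We have $\hat\Xi^{k+1}=B_k\hat\Xi^k$, so every $\hat\Xi^k$ is invertible. The iterates converge to a critical point. If its residual violated $S_r\preceq\lambda I$, we could choose a large $k$ and a vector $g$ for which $\hat\Xi^kg$ is a top eigenvector of $S_r$. Lemma 10 would then contradict boundedness. By Lemma 9, there is thus a time $k_0$ at which $\hat F\le F^*+\epsilon_0/2$.

Write the random initial neurons as $\xi_j^0=\alpha g_j/\sqrt d$, with independent standard Gaussian vectors $g_j$. We show that, for each fixed $k$ and in probability as $d\to\infty$,

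$$\max_j\frac{|\sqrt d\,\xi_j^k-\hat\Xi^kg_j|}{|g_j|}\to0,\qquad b^k\to\hat b^k.\tag{19}$$

This is clear for $k=0$. Suppose it holds at time $k$. Since $\frac1d\sum_jg_jg_j^T\to I$ and $\max_j|g_j|/\sqrt d\to0$, we obtain

$$\sum_j\xi_j^k(\xi_j^k)^T\to\hat\Xi^k(\hat\Xi^k)^T,\qquad\max_j|\xi_j^k|\to0.$$

The outputs of a linear network depend only on this Gram matrix and on the bias. The ELU changes them by $O(\sum_j|\xi_j^k|^3)\to0$. So the outputs, the residual and the objective converge to those of the linear run. Since

$$\nabla\Phi_r(\xi)=(\lambda I-S_r)\xi+O(|\xi|^2),$$

(19) holds at time $k+1$.

Consequently, with probability tending to one, $F(\Theta^0)$ is below the chosen level and $\Delta(\Theta^{k_0})\le\epsilon_0$. The vectors $\hat\Xi^{k_0}g_j$ are independent copies of a nondegenerate Gaussian vector. With probability tending to one, each of the two cones with aperture $a/2$ contains one of them. By (19) and the invertibility of $\hat\Xi^{k_0}$, the corresponding neurons lie in $\mathcal C_+$ and $\mathcal C_-$. The claim now gives part (ii). ∎

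### D. Proofs for GELU and SiLU Networks

#### D.1. Proof of Proposition 7

Both activations have the form $\sigma(z)=z/2+\psi(z)$, where $\psi$ is even and real analytic. Near zero, $\psi(z)=\sum_{h\ge1}c_hz^{2h}$ with every $c_h\ne0$.

Let $v^*$ minimize $\frac1n\sum_i\ell(v^Tx_i/2)+\lambda|v|$. It is nonzero in the stated range of $\lambda$. Put $V=|v^*|$, $\nu=v^*/V$, $s_i=\nu^Tx_i$ and $\rho_i=-\ell'(Vs_i/2)/N$. Optimality gives $\sum_i\rho_ix_i=\lambda\nu$.

Let $b^*=\mathbf 1/2$ for the MSE loss and $b^*=0$ for the CE loss. Take the outputs $\pm\frac12Vs_ie+b^*$ at $\pm x_i$. Their residuals are $\pm\rho_ie$. Since $\sigma(z)-\sigma(-z)=z$,

$$\Phi_*(\xi)=\frac\lambda2|\xi|^2-\lambda(e^Tw)(\nu^Tu)=:\tfrac12\xi^TA\xi.$$

The matrix $A$ has kernel spanned by $\xi^*=(e,\nu)$, and its other eigenvalues are $\lambda$ and $2\lambda$.

For neurons $t_j\xi^*$, the output at $\pm x_i$ is

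$$\Big(\pm\tfrac12|\mathbf t|^2s_i+g_{\mathbf t}(s_i)\Big)e+b,\qquad g_{\mathbf t}(s)=\sum_jt_j\psi(t_js).$$

Thus $\mathcal D=0$ exactly when $|\mathbf t|^2=V$ and $g_{\mathbf t}(s_i)e=b^*-b$ for all $i$.

For symmetric $\mathbf t$, we have $g_{\mathbf t}\equiv0$. Conversely, if $g_{\mathbf t}$ is constant, then $\sum_jt_j^{2h+1}=0$ for all $h\ge1$. After opposite pairs are canceled, letting $h\to\infty$ shows that no nonzero entry remains. So $\mathbf t$ is symmetric.

It remains to exclude data for which $g_{\mathbf t}(\nu^Tx_i)=c$ for all $i$, with some unit vector $\nu$, some $c\in\mathbb R$ and some nonsymmetric $\mathbf t$. The triples $(\nu,\mathbf t,c)$ form a set of dimension $D+d$. For each triple, every $x_i$ lies in the zero set of a nonzero analytic function, which has dimension at most $D-1$.

The set of all such tuples is semianalytic, and by the fiber dimension formula [6] its dimension is at most $D+d+n(D-1)<nD$. Its projection to the space of data is therefore a null set, and this null set does not depend on $\lambda$. ∎

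#### D.2. Proof of Theorem 8(i)

Write $q=2l+3$. We first construct $\mathbf a\in\mathbb R^{2l+1}$ with no zero entry such that

$$\sum_ja_j^{2h+1}=0\qquad(1\le h\le l).$$

For $l=0$, take $\mathbf a=(1)$. For $l\ge1$, take

$$\mathbf a=(a_0,\ 1+\delta_1,\,-1,\ \dots,\ l+\delta_l,\,-l).$$

The equations hold at $a_0=0$ and $\delta=0$. Their Jacobian with respect to $\delta$ is $\big((2h+1)j^{2h}\big)_{h,j\le l}$, which is a scaled Vandermonde matrix and so is invertible. The implicit function theorem gives a solution for small $a_0\ne0$.

Append a zero to $\mathbf a$ if $d$ is even. The resulting vector has an odd number of nonzero entries, so it has positive distance from the closed cone of symmetric vectors.

Take $\mathbf t=(T,-T,\tau\mathbf a)$, where $2T^2+\tau^2|\mathbf a|^2=V$, and take $b=b^*$. Every neuron has $\Phi_*=0$. The first two neurons cancel in $g_{\mathbf t}$, and the others give

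$$g_{\mathbf t}(s_i)=\sum_{h>l}c_hs_i^{2h}\tau^{2h+1}\sum_ja_j^{2h+1}=O(\tau^q).$$

Hence $\Delta=O(\tau^{2q})$.

For small $\tau$, any symmetric vector near $\mathbf t$ must pair its first two entries with each other. Its remaining entries then form a symmetric vector. The distance to $\mathcal X$ is therefore at least $c\tau$. ∎

#### D.3. Proof of Theorem 8(ii)

Choose $\eta$ so small that (11) holds and $\eta\|\nabla^2F\|\le1/2$ on $\{F<\bar F\}$. The GD map is then a local diffeomorphism of this set into itself, so preimages of null sets are null.

Suppose that $\sum_k\sqrt{\Delta(\Theta^k)}<\infty$. By (11), the trajectory has finite length, and so it converges to a point of $\mathcal X$. Since $d$ is odd, some neuron $\xi_j=t\xi^*+\zeta$ tends to zero.

This neuron obeys (18) with $E=\nabla\Phi_r(\xi_j)-\nabla\Phi_*(\xi_j)$. The vector $E$ is linear in $r-r^*$, smooth in $\xi_j$, and zero at $\xi_j=0$. Hence $|E|\le C|r-r^*||\xi_j|$.

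If $|\zeta|<|t|$ at some sufficiently late time, then $|\zeta|\le|t|$ from that time on, and

$$|t^{k+1}|\ge\big(1-C|r^k-r^*|\big)|t^k|.$$

By (10), the errors $|r^k-r^*|$ are summable, so $t^k$ cannot tend to zero. Therefore $|t^k|\le|\zeta^k|$ for all large $k$.

Fix a small $\delta>0$. Cover the compact set $\mathcal X\cap\{\xi_j=0\}$ by the interiors of finitely many closed balls $B\subset\{F<\bar F\}$ on which

$$|\xi_j|\le\delta,\qquad|r-r^*|\le\delta,\qquad\nabla^2F\succeq-\delta I.$$

Let $\mathcal S_B$ be the closed set of points whose entire forward orbit stays in $B$ and satisfies $|t|\le|\zeta|$. Our trajectory eventually enters one of these sets. It therefore suffices to prove that each $\mathcal S_B$ is null.

Put $\varrho=1-\eta\lambda/2$. By (18), every orbit in $\mathcal S_B$ satisfies $|\xi_j^k|\le C\delta\varrho^k$. The GD map is $(1+\eta\delta)$-Lipschitz on $B$. For two orbits $\Theta^k$ and $\tilde\Theta^k$ in $\mathcal S_B$, define

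$$X_k=|t^k-\tilde t^k|,\qquad Y_k=|\zeta^k-\tilde\zeta^k|+\varrho^k|\Theta^k-\tilde\Theta^k|.$$

Their error terms satisfy

$$|E^k-\tilde E^k|\le C\delta|\xi_j^k-\tilde\xi_j^k|+C|\tilde\xi_j^k||\Theta^k-\tilde\Theta^k|\le C'\delta(X_k+Y_k).$$

For small $\delta$, it follows that

$$X_{k+1}\ge X_k-C\delta(X_k+Y_k),\qquad Y_{k+1}\le(1-\eta\lambda/4)Y_k+C\delta(X_k+Y_k).$$

Suppose that the two initial points differ only in the coordinate $t$. Then $Y_0=\sqrt2X_0\le2X_0$. If $9C\delta\le\eta\lambda/2$, induction gives $Y_k\le2X_k$ and

$$X_k\ge(1-3C\delta)^kX_0.$$

But $X_k=O(\varrho^k)$ and $\varrho<1-3C\delta$, so $X_0=0$. Thus every line in the $t$-direction meets $\mathcal S_B$ at most once, and Fubini's theorem shows that $\mathcal S_B$ is null. ∎
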